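\documentclass[11pt,oneside,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}

\title{\textbf{Forbidden subgraphs and the order of graph neural networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph neural network (GNN) identifies a property if it separates every graph that has the property from every graph of the same size that lacks it.
Standard GNNs cannot identify triangle-freeness, whereas $k$-hop GNNs can.
We ask how much expressive power is needed when the triangle is replaced by another pattern $H$, and we answer this question for every pattern of bounded degree.
Identifying $H$-freeness takes Weisfeiler--Lehman dimension $\Theta(1+\mu(H))$, where $\mu(H)$ counts the nodes of $H$ outside isolated nodes and isolated edges.
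Thus, detecting a connected pattern of bounded degree needs, up to a constant factor, the same order as exhaustive search.
Each model of fixed order, including the $k$-hop GNN with any number of hops and layers, detects only finitely many such patterns.
The lower bound persists if the model only has to separate graphs that contain $H$ from graphs that contain no subdivision of most of $H$.
\end{abstract}

\section{Introduction}

Many predictions about a graph depend on whether it contains a given substructure.
In chemistry, for example, the relevant substructures are functional groups and ring systems, which may be large but have small degree.
It is therefore natural to ask which substructures a learning model is able to detect.

Standard GNNs are no more expressive than the one-dimensional Weisfeiler--Lehman (WL) test~\cite{morris,xu}, and stronger models are commonly compared with its higher-dimensional versions~\cite{maron}.
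Kriege \textit{et al.}~\cite{kriege} proposed to judge a graph representation by the properties it identifies.
Nikolentzos, Dasoulas and Vazirgiannis~\cite{khop} brought this view to GNNs.
They showed that the standard model fails on triangle-freeness, and that aggregating over $k$-hop neighborhoods removes this failure.
One might hope that a sufficiently large radius, or a small increase in order, also takes care of larger patterns.

The related task of \emph{counting} a pattern~\cite{chen} is now well understood.
The WL dimension it needs is the largest treewidth of a homomorphic image of the pattern~\cite{neuen,lanzinger}.
However, two different counts can both be positive, so this gives no lower bound for detection.
Arvind \textit{et al.}~\cite{arvind} posed the detection problem and solved it in dimension one.
For higher dimensions, they observed that a fixed dimension detects all matchings~\cite{adh}, and proved, following Dawar~\cite{dawar}, that each dimension detects only finitely many cycles.
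To our knowledge, no lower bound that grows with the pattern was known for all connected patterns of bounded degree, or even for all trees of bounded degree.

The difficulty is that a copy of an unlabeled pattern can lie in a host graph in unintended ways.
Jansen and Marx~\cite{jansen} classified the patterns that can be found in polynomial time, but only for classes closed under induced subgraphs.
This assumption allows one to replace a pattern by a convenient part of it.
For an individual pattern, the whole of it has to be accommodated.

\textbf{Present Work.}
We determine the order needed for each individual pattern of bounded degree, up to a factor that depends only on the degree bound.
The main idea is to let the pattern choose its own gadget.
We find a local configuration that occurs in the pattern a linear number of times, but can almost never be enlarged.
This acts as a capacity constraint, which forces every embedding to solve an exact cover problem.
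We obtain the following results:
\begin{itemize}
\item Every pattern $H$ of bounded degree needs order $\Omega(\mu(H))$, and order $\mu(H)+O(1)$ suffices.
\item The lower bound also holds for approximate containment and for topological minors.
\item For each degree bound, $k$-hop GNNs detect only finitely many connected patterns, even if the radius and the depth are unlimited.
\end{itemize}

Section~\ref{sec:prelim} fixes terminology, and Section~\ref{sec:limits} states the classification.
Section~\ref{sec:hard} presents three constructions and shows that together they cover every pattern.
Section~\ref{sec:conclusion} lists what remains open.
The constructions are verified in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Graphs are finite, simple and unlabeled, except for auxiliary colors used within proofs.
We write $|G|$ for the number of nodes of $G$, and $H\subseteq G$ if $G$ has a subgraph isomorphic to $H$, not necessarily induced.
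Otherwise, $G$ is \emph{$H$-free}.
A \emph{model} of $H$ in $G$ is a copy of a subdivision of $H$: it maps nodes to distinct nodes, and edges to internally disjoint paths that avoid the other node images.
The number of nodes of $H$ in components with at least three nodes is $\mu(H)$.

A \emph{branch node} has degree at least $3$.
A path is \emph{bare} if all its nodes have degree $2$.
A \emph{link} is a path between two branch nodes, or a cycle from a branch node to itself, whose inner nodes have degree $2$.
The \emph{skeleton} $R(H)$ is the simple graph on the branch nodes in which two nodes are adjacent if a link joins them.
A branch node is \emph{plain} if it has the same degree in $R(H)$ as in $H$.

Let $H^{(0)}=H$, and obtain $H^{(s+1)}$ from $H^{(s)}$ by deleting all nodes of degree at most $1$.
Then $H$ consists of $H^{(s)}$, trees of depth at most $s$ hanging from its nodes, and some further tree components.
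By induction, a node lies in $H^{(s)}$ exactly if it is the midpoint of a non-backtracking walk of length $2s$.
It follows that a node is a branch node of $H^{(s)}$ exactly if three of its edges begin non-backtracking walks of length $s+1$.

\subsection{Graph Neural Networks}

We write $G\equiv_pG'$ if Duplicator wins the bijective game with $p$ pairs of pebbles.
In each round, Spoiler lifts a pair, Duplicator names a bijection between the node sets, and Spoiler places the pair on a node and its image.
Duplicator wins if the pebbles always define a partial isomorphism.
The $q$-dimensional WL test fails to distinguish $G$ from $G'$ exactly when $G\equiv_{q+1}G'$~\cite{cfi,hella}.

We say that a GNN has \emph{order at most $q$} if it gives equal representations to any two such graphs.
Standard GNNs have order $1$.
For each $q$ and each input size, there are networks that match the $q$-dimensional test~\cite{maron}.

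We use two standard operations on colored graphs.
A \emph{substitution} replaces each node by a graph that depends only on its color, and adds one further fixed graph.
The edges between two pieces depend only on the colors and the adjacency of the original nodes.
The edges between a piece and the fixed graph depend only on the color.
An \emph{attachment} glues a graph with two roots onto each ordered pair of nodes, depending only on their colors, equality and adjacency.

\begin{lemma}\label{lem:closure}
Let $G\equiv_pG'$.
Applying the same substitution to both graphs preserves $\equiv_p$.
Applying the same attachment gives graphs related by $\equiv_{\lfloor p/2\rfloor}$.
\end{lemma}
\begin{proof}
For a substitution, Duplicator follows her strategy on the original nodes and maps the pieces identically.
For an attachment, she represents each pebble by two pebbles on the roots of its piece, treating an original node $v$ as the pair $(v,v)$.
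Two successive moves of her strategy give the required bijection between ordered pairs.
\end{proof}

\section{Limitations of GNN Models of Fixed Order}\label{sec:limits}

\begin{definition}
The \emph{dimension} $\dim(H)$ is the least $q\geq1$ such that any two graphs $G\equiv_{q+1}G'$ are either both $H$-free or both not $H$-free.
\end{definition}

Thus, $\dim(H)$ is the least order at which $H$-freeness can be identified in the sense of~\cite{kriege,khop}.
Our lower bound has the following stronger form.

\begin{definition}
A pattern $H$ is \emph{$t$-hard}, for an integer $t\geq1$, if there are graphs $G_0\equiv_tG_1$ such that $H\subseteq G_0$, while $G_1$ contains no model of $H-A$ for any set $A$ of fewer than $t$ nodes.
\end{definition}

A $t$-hard pattern has dimension at least $t$.
Every pattern with an edge is $1$-hard, as one sees by comparing it with an edgeless graph of the same size.

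\begin{theorem}\label{thm:hard}
For every $\Delta$ there is a constant $c_\Delta>0$ such that every pattern $H$ with maximum degree at most $\Delta$ and $\mu(H)>0$ is $\lceil c_\Delta\,\mu(H)\rceil$-hard.
\end{theorem}

We prove this in Section~\ref{sec:hard}.
It yields the classification.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that every pattern $H$ of maximum degree at most $\Delta$ satisfies
\[
c_\Delta\,\mu(H)\;\leq\;\dim(H)\;\leq\;\mu(H)+C .
\]
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:hard}.
Anderson, Dawar and Holm~\cite{adh} proved that the size of a maximum matching is definable in fixed-point logic with counting.
Hence it is preserved by $\equiv_C$ for some $C$.
Suppose that $G\equiv_{\mu(H)+C}G'$ and $H\subseteq G$.
Let Spoiler pebble the images of the components of $H$ with at least three nodes.
Duplicator's answers form a copy of these components in $G'$.
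The unpebbled parts of the two graphs are related by $\equiv_C$, so they have equal size and equal matching number.
The isolated nodes and edges of $H$ therefore fit into the rest of $G'$.
\end{proof}

\begin{corollary}\label{cor:khop}
For all $q$ and $\Delta$, there are only finitely many connected patterns $H$ of maximum degree at most $\Delta$ for which a GNN of order at most $q$ identifies $H$-freeness.
The same holds for the family of all $k$-hop GNNs, taken over all radii and depths.
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{thm:main}.
For the second, consider the model of~\cite{khop} with constant or degree features.
The stable color of a pair $(v,u)$ in the two-dimensional test determines the distance from $v$ to $u$, the colors of $(v,v)$ and $(u,u)$, and the multiset of colors of $(v,u')$ over the neighbors $u'$ of $u$.
By induction over the updates, it determines the inner representation of $u$ for the root $v$, and the color of $(v,v)$ determines the hidden state of $v$.
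Hence the model has order at most $2$.
\end{proof}

Theorem~\ref{thm:hard} gives the same lower bound for excluding $H$ as a topological minor.
For $\Delta\leq3$ this is the same as excluding $H$ as a minor.

\section{Hard Patterns}\label{sec:hard}

Fix $\Delta$.
To avoid a long hierarchy of constants, we let $H$ range over a sequence of patterns of maximum degree at most $\Delta$ with $h=|H|\to\infty$.
We pass to subsequences freely.
By a diagonal argument, we may assume that each of the countably many node counts we consider converges after division by $h$.
A set of nodes is then either \emph{rare}, of size $o(h)$, or \emph{frequent}, of size $\Omega(h)$.
Implied constants may depend on parameters that are fixed along the sequence.

We call $H$ \emph{hard} if it is $\Omega(h)$-hard along a subsequence.
If every sequence from a class of patterns with edges is hard, then one constant $c>0$ makes every member $\lceil ch\rceil$-hard.
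Otherwise, counterexamples for $c=1,\frac12,\frac13,\ldots$ would form a sequence with $h\to\infty$ that is not hard.

\subsection{Proposed Constructions}

We first show that certain parts of a pattern can be ignored.
Attaching leaves to the host for this purpose appears in~\cite{arvind}.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item[(a)] If $H-Z$ is $t$-hard and $t>|Z|$, then $H$ is $(t-|Z|)$-hard.
\item[(b)] Let $H'$ be $H$ without its components of at most $\ell$ nodes, or $H^{(s)}$, or $R(H)$.
If $H'$ is $t$-hard, then $H$ is $\lceil\gamma t\rceil$-hard, where $\gamma>0$ depends only on $\Delta$, $\ell$ and $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we enlarge both hosts $G_0,G_1$ using Lemma~\ref{lem:closure}, so that the first contains $H$.
We then examine a model of $H-A$ in the second.

For (a), add $|Z|$ nodes adjacent to all nodes.
The model can be made to avoid each of them by deleting one more node of $H$.

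For small components, add them to the hosts disjointly.
A component of $H'-A$ placed in the added part has at most $\ell$ nodes, so it is adjacent to $A$.
Such components have at most $\Delta\ell|A|$ nodes in total, and the rest of $H'-A$ has a model in $G_1$.

For $H^{(s)}$, hang a complete $\Delta$-ary tree of depth $s$ from each host node, and add the components of $H$ that miss $H^{(s)}$.
A node of $H^{(s)}$ at distance more than $s$ from $A$ is mapped to the midpoint of a non-backtracking walk of length $2s$, and hence into $G_1$.
A path between two nodes of $G_1$ stays in $G_1$.
So all but $O(|A|)$ nodes of $H^{(s)}$ have a model in $G_1$.

For $R(H)$, attach $\Delta$ paths of each length $2,\ldots,h$ to every ordered pair of adjacent host nodes, and $\Delta$ cycles of each length $3,\ldots,h+1$ to every host node.
Add the components of $H$ without branch nodes.
The cycles also accommodate pendant paths.
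Discard the $O(|A|)$ branch nodes that lie in $A$, are adjacent to $A$, or end a link that meets $A$.
The others are mapped into $G_1$, because of their degree.
Replacing each attached path by the edge between its ends turns the images of their links into a model in $G_1$ of the remaining part of $R(H)$.
\end{proof}

The next three lemmas are the sources of hardness.

\begin{lemma}\label{lem:small}
If the components of $H$ have bounded size and $\mu(H)=\Omega(h)$, then $H$ is hard.
\end{lemma}

\begin{lemma}\label{lem:bare}
There is a constant $L=L(\Delta)$ with the following property.
If $H$ is a forest, and the nodes that lie on bare paths with $L$ nodes are frequent, then $H$ is hard.
\end{lemma}

The third construction uses the local configuration mentioned in the introduction.

\begin{definition}
A \emph{flower of type $(\delta,g)$} consists of a \emph{center} and $g\geq0$ \emph{petals}, which are distinct plain nodes of degree $\delta\geq3$, such that in the skeleton
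\begin{itemize}
\item no two of them are adjacent;
\item each petal has exactly one common neighbor with the center;
\item every common neighbor of two petals is a neighbor of the center.
\end{itemize}
Its \emph{body} is the union of the links at the center and the petals.
The types \emph{better} than $(\delta,g)$ are $(\delta,g+1)$ and the types $(\delta',0)$ with $3\leq\delta'<\delta$.
\end{definition}

Each node lies in flower bodies of only $O(1)$ different centers.

\begin{lemma}\label{lem:flower}
Let $\delta$, $g$ and $1\leq L\leq w$ be constants such that the following hold.
\begin{enumerate}
\item[(i)] There is a frequent set of centers of flowers of type $(\delta,g)$ in $H$, whose links have length at most $L$, and whose body nodes have the same degree in $H$ and in $H^{(w)}$.
\item[(ii)] For each better type, the nodes that are centers of a flower of that type in every one of $H^{(L)},\ldots,H^{(w)}$ are rare.
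\end{enumerate}
Then $H$ is hard.
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:small}--\ref{lem:flower}]
See the Appendix.
\end{proof}

\subsection{Example}

Let $H$ be $3$-regular with girth at least $7$.
Every node is the center of a flower of type $(3,6)$, whose petals are the nodes at distance two, and no better type occurs.
We start from a family of triples and create one position for a center per triple, adjacent to its three elements.
Each element also receives two positions for petals.
The host is just large enough for $H$ if the occupied triples form an exact cover.
An element has room for only three neighbors, so two occupied triples that overlap leave a petal position empty.
Finding $H$ therefore amounts to finding an exact cover.
For irregular patterns, the absence of better flowers takes over the role of the degree bound.

\subsection{Expressive Power}

We treat forests first.
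Their leaves can be placed almost anywhere, so we look for flowers that survive many rounds of leaf deletion.

\begin{lemma}\label{lem:forest}
Theorem~\ref{thm:hard} holds for forests.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reduce}(b), it suffices to show that a sequence of forests with $\mu(H)=h$ is hard.
Take $L$ from Lemma~\ref{lem:bare}.
If some $H^{(s)}$ is rare, deleting it leaves components of bounded size, and only $o(h)$ nodes in components of size at most two.
Lemmas~\ref{lem:small} and~\ref{lem:reduce}(a) then apply.
If the nodes on bare paths with $L$ nodes are frequent in some $H^{(s)}$, then Lemmas~\ref{lem:bare} and~\ref{lem:reduce}(b) apply.
Assume that neither happens for any constant $s$.
Every node of $H^{(s+L)}$ is the midpoint of a path of length $2L$ in $H^{(s)}$, so the branch nodes of every $H^{(s)}$ are frequent.

Call a node \emph{quiet} from stage $s$ to stage $s'$ if no node within distance $3L+1$ of it belongs to $H^{(s)}$ but not to $H^{(s')}$.
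Balls of this radius have bounded size.
Hence, for each $w$ there is a $w^*$ such that, within any $w^*$ consecutive rounds, each node is quiet for $w+1$ consecutive rounds.

Call a type \emph{persistent} if for every $w$ there is an $s$ such that the nodes that are centers of this type in all of $H^{(s)},\ldots,H^{(s+w)}$ are frequent.
We claim that some type $(\delta,0)$ is persistent.
Given $w$, each branch node of $H^{(w^*)}$ is quiet from some stage $s$ to stage $s+w+1\leq w^*$.
In $H^{(s)},\ldots,H^{(s+w)}$ its degree is constant, and no leaf is within distance $3L+1$ of it.
Apart from a rare set of such nodes, it is not next to a bare path with $L$ nodes either.
All its edges then begin links, so it is plain, because $H$ is a forest.
A frequent set of these nodes shares the same $s$ and the same degree.
One degree works for infinitely many $w$, which proves the claim.

Choose a persistent type $(\delta,g)$ with $\delta$ minimum, and then with $g$ maximum.
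No better type is persistent, so there is a $w_0$ that witnesses this for all better types.
Put $w=L+w_0$.
Apply persistence to an interval of $w^*$ rounds, and select a common quiet interval.
This gives a stage $s$ and a frequent set of centers of type $(\delta,g)$ in $H^{(s)}$ that are quiet from $s$ to $s+w$.
Only a rare set of them have a link longer than $L$ in their flowers.
Thus $H^{(s)}$ satisfies condition (i) of Lemma~\ref{lem:flower}, and the choice of $w_0$ gives condition (ii).
So $H^{(s)}$ is hard, and by Lemma~\ref{lem:reduce}(b) so is $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use induction on $\Delta$.
There is nothing to prove for $\Delta\leq1$.
By Lemma~\ref{lem:reduce}(b), it suffices to show that each sequence with $\mu(H)=h$ is hard.

\emph{Step 1: every sequence in which the nodes of degree at most $1$ are rare is hard.}
The number of nodes deleted per round never increases.
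Hence, for constant $w$, only a rare set of nodes are deleted or change degree in passing to $H^{(w)}$.

Suppose that plain nodes are frequent.
Among the types with frequent centers, choose $(\delta,g)$ with $\delta$ minimum and then $g$ maximum.
At most $h/L$ links are longer than $L$.
So condition (i) of Lemma~\ref{lem:flower} holds for a large constant $L$ and $w=L$.
A flower of $H^{(w)}$ is also a flower of $H$ unless a node of its body has changed degree, which gives condition (ii).
Hence $H$ is hard.

Suppose next that plain nodes are rare and $\mu(R(H))=\Omega(h)$.
Deleting the plain nodes from $R(H)$ leaves maximum degree at most $\Delta-1$ and changes $\mu$ by $o(h)$.
The induction hypothesis and Lemma~\ref{lem:reduce} show that $R(H)$ is hard, and then that $H$ is hard.

Finally, suppose that $\mu(R(H))=o(h)$.
By Lemma~\ref{lem:reduce}(a), we may delete the branch nodes counted by $\mu(R(H))$.
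Every component then has at most two branch nodes, and becomes a forest after at most two nodes are deleted.
Let $c$ be the constant of Lemma~\ref{lem:forest}, and choose $\ell$ with
\[
c\Bigl(1-\frac{4\Delta+2}{\ell}\Bigr)>\frac{2}{\ell}.
\]
Let $n$ be the number of nodes in components with more than $\ell$ nodes.
If $n=o(h)$, delete them and use Lemma~\ref{lem:small}.
Otherwise, deleting at most $2n/\ell$ nodes turns these components into a forest with $\mu\geq n(1-(4\Delta+2)/\ell)$.
Their union is hard by Lemmas~\ref{lem:forest} and~\ref{lem:reduce}(a), and $H$ is hard by Lemma~\ref{lem:reduce}(b).

\emph{Step 2: the general case.}
Let $\rho_s=\lim|H^{(s)}|/h$ and $\rho=\lim_s\rho_s$.
Let $\sigma$ tend to infinity so slowly along the sequence that both $|H^{(\sigma)}|/h$ and $|H^{(\sigma+1)}|/h$ tend to $\rho$.

If $\rho=0$, deleting the rare nodes of $H^{(\sigma)}$ leaves a forest with $\mu=h-o(h)$.
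Lemmas~\ref{lem:forest} and~\ref{lem:reduce}(a) show that $H$ is hard.

If $\rho>0$, Step 1 shows that $H^{(\sigma)}$ is $\lceil\gamma h\rceil$-hard for some $\gamma>0$.
Choose a constant $s$ with $\rho_s-\rho<\gamma/2$.
Then $H^{(s)}$ is hard by Lemma~\ref{lem:reduce}(a), and $H$ is hard by Lemma~\ref{lem:reduce}(b).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined, up to a factor depending on the maximum degree, the order that a GNN needs to identify $H$-freeness.
Among patterns of bounded degree, isolated nodes and edges are the only parts that can grow without raising the order.
The success of $k$-hop GNNs on triangles therefore extends to only finitely many connected patterns of any given maximum degree.
Our proof gives no explicit value of $c_\Delta$, and the host graphs may have large degree.
It does not classify patterns of unbounded degree, where other easy cases, such as stars, appear.

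\section*{Appendix}

\subsection*{Exact Cover Instances}

Given a family of sets, call an element of the ground set \emph{bad} if it does not lie in exactly one of them.
The following lemma converts the known gap construction for parity equations~\cite{cfi,grigoriev,ad} into the form we need.

\begin{lemma}\label{lem:cover}
For each $f\geq3$ there is an $\varepsilon>0$ such that, for all large $N$, there are set systems $\cS_0,\cS_1$ with the following properties.
\begin{enumerate}
\item Each has $N$ elements of each of $f$ colors. Each set has one element of every color, and each element lies in at most four sets.
\item Two sets share at most one element, and no three sets meet pairwise in three distinct elements.
\item $\cS_0$ contains an exact cover, while every subfamily of $\cS_1$ has at least $\varepsilon N$ bad elements.
\item The two colored incidence graphs are related by $\equiv_{\lceil\varepsilon N\rceil}$.
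\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Equations.}
Take an even number $E$ of equations over $\mathbb F_2$, each with three slots.
Distribute the slots uniformly at random among $E/2$ variables, six to each.
Reveal the slots of $t\leq E/12$ given equations one by one.
Each repeats an earlier variable with conditional probability at most $12t/E$.
So the probability that some $t$ equations have at least $5t/4$ repetitions is at most
\[
\binom Et\,2^{3t}\,(12t/E)^{5t/4}\leq3^{-t}
\]
for $t\leq\alpha E$, where $\alpha>0$ is a small constant.
We can therefore fix a distribution in which every nonempty set $T$ of at most $\alpha E$ equations has more than $|T|/2$ variables that occur exactly once.
Since $2^{E/2}\sum_{i\leq E/10}\binom Ei<2^E$, there is a right-hand side $b$ for which every assignment violates at least $E/10$ equations.
System $1$ has right-hand side $b$, and system $0$ has right-hand side zero.

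For a set $X$ of at most $\alpha E/4$ variables, consider the sets $T$ of at most $\alpha E$ equations whose sum involves only variables in $X$.
They satisfy $|T|\leq2|X|\leq\alpha E/2$, so they form a vector space.
Distinct sets $T$ in this space have distinct left-hand sides.
Hence $b$ defines a linear functional on the space $V_X$ of these left-hand sides.
Call an assignment to $X$ \emph{admissible} if evaluation at it agrees with this functional.
If $X\subseteq X'$ and $|X'|\leq\alpha E/4$, the forms in $V_{X'}$ that involve only $X$ are exactly those in $V_X$.
Every admissible assignment to $X$ therefore extends to one on $X'$.

\emph{Sets.}
Create an element for each equation, and elements $(\tau,0),(\tau,1)$ for each slot $\tau$.
For an equation with slots $\tau_1,\tau_2,\tau_3$, and bits $a_1,a_2,a_3$ whose sum is its right-hand side, create the set consisting of the equation and the three elements $(\tau_i,a_i)$.
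For a variable and a value $a$, create the set of all $(\tau,a+1)$ with $\tau$ a slot of that variable.
The zero assignment gives an exact cover in system $0$.
Given a subfamily in system $1$, assign to each variable the value of its chosen set, if that set is unique, and an arbitrary value otherwise.
An equation is satisfied if none of its seven elements is bad.
So at least $E/10$ elements are bad.

Color the elements and sets by their equation, slot or variable.
Duplicator wins on the incidence graphs with $\lfloor\alpha E/12\rfloor$ pebbles.
She keeps an admissible assignment to the variables involved in the pebbled nodes.
For each color class, she extends it to the at most three variables involved, and maps the class by adding their values to the corresponding bits.
This is a bijection that preserves incidence with the pebbled nodes.

\emph{Uniform size.}
Take $f$ copies of every element, one of each color $1,\ldots,f$.
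Let $B$ be the Cartesian product of a cycle of length $24$ and the $(f-2)$-dimensional cube.
It is $f$-regular and bipartite, so it has a proper edge coloring with $f$ colors.
Replace each set $\{u_1,\ldots,u_r\}$, where $r\in\{4,6\}$, by the following gadget.
In a new copy of $B$, identify the edge of color $j$ at the node $(4i,0)$ with copy $j$ of $u_i$, for $i\leq r$.
The other edges become new internal elements.
Each node other than these $r$ nodes gives the set of its $f$ edges.

The nodes that give sets induce a connected bipartite graph.
If no internal element is bad, the chosen sets therefore form one of its two sides.
One side covers all the external elements once, and the other covers none.
So the exact cover in system $0$ carries over.
A gadget with a bad internal element affects at most six original elements, so system $1$ always has at least $E/60$ bad elements.
Property 2 holds because $B$ has no triangle and each new set has at most one external element.
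The replacement is a substitution, so it preserves the equivalence.
Finally, take $E=\Theta(N)$ small enough, and add disjoint sets to reach exactly $N$ elements per color.
\end{proof}

In each construction below, $G_i$ is built from $\cS_i$ with $N=\Theta(h)$ by a bounded number of substitutions and attachments.
Hence $G_0\equiv_{\Omega(h)}G_1$.
It remains to check that $H\subseteq G_0$, and that a model of $H-A$ in $G_1$ forces $|A|=\Omega(h)$.

\subsection*{Proof of Lemma~\ref{lem:small}}

Let $F$ have the most edges among the graphs that occur $\Omega(h)$ times as a component, so that $f=|F|\geq3$.
By Lemma~\ref{lem:reduce}(a), we may delete the rare component types.
Then no other component type contains $F$.
We use the packing gadget of Kirkpatrick and Hell~\cite{kh}.
Choose distinct nodes $x,z$ of $F$ that maximize the number $\kappa$ of other nodes whose individual removal separates them.

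Each element becomes a node.
For each set $S$, take a copy $F_S$ of $F$ with nodes numbered $1,\ldots,f$, and $f$ copies of $F-x$, called \emph{arms}.
Arm $j$ has two \emph{ends}: node $j$ of $F_S$, and the element of color $j$ in $S$.
Join each end to the arm as $x$ is joined to $F-x$.
This gadget has $fM$ nodes, where $M=N+f|\cS_i|$.
Choose $N$ so that $H$ has at least $M$ components $F$, and obtain $G_i$ from $H$ by replacing $M$ of them with the gadget.
For sets in the exact cover, use $F_S$ and give each arm its element.
For the other sets, give each arm its end in $F_S$.
This shows that $H\subseteq G_0$.

Since $|G_1|=h$, a model of $H-A$ has at most $|A|$ subdividing nodes.
So all but $2|A|$ components appear as subgraphs.
By the choice of $F$, disjoint copies of $F$ cover all but $2f|A|$ nodes of the gadget.

Consider a fully covered arm, and the copy $K$ of $F$ that covers its node $z$.
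Every copy that meets the arm contains one of its ends.
If $K$ contained both ends, it would contain the whole arm and have more than $f$ nodes.
So it contains exactly one end.
A node of $K$ beyond this end would be separated from $z$ by each of $\kappa+1$ nodes, which is impossible.
Thus $K$ is the arm with one end.

Call $S$ \emph{intact} if $F_S$ and its arms are fully covered.
Then either all arms take their elements, or none does, since any remaining nodes of $F_S$ must form a copy of $F$.
Choose the intact sets of the first kind.
A covered element whose sets are all intact lies in exactly one chosen set.
Hence $\varepsilon N=O(|A|)$. \qed

\subsection*{Proof of Lemma~\ref{lem:bare}}

\paragraph*{The gadget}
We first build a gap instance of the Hamiltonian path problem, in the spirit of~\cite{py,dawar}.
Use $f=3$, with colors modulo $3$.
For each set and each color $j$, start a path $u\,v_1^j\cdots v_6^j$ at its element $u$ of color $j$.
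Add paths of length two from $v_4^j$ to $v_1^{j+1}$ and from $v_5^j$ to $v_2^{j+1}$.
The nodes $v_6^j$ are \emph{ports}.
Join each $v_3^j$ and each element to a new port by a path of length two.
Make all ports pairwise adjacent.
Call this graph $\Gamma_i$, and let $n=|\Gamma_i|=\Theta(N)$.

Say that path $j$ is \emph{on} if it uses exactly the edges $uv_1^j,v_2^jv_3^j,v_4^jv_5^j$, and \emph{off} if it uses exactly its other three edges.
Turn on the paths of the sets in the exact cover, turn off the others, and use all the added paths of length two.
This covers $\Gamma_0$ by disjoint paths between ports, some of them single ports.
So $\Gamma_0$ has a Hamiltonian path.

Now take a spanning forest of $\Gamma_1$.
If all non-port nodes created for a set have degree $2$, then each of its three paths is on or off.
Path $j$ being on and path $j+1$ being off would give a cycle of length six, so all three agree.
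Choose the sets whose paths are all on.
An element can be bad only if a node of degree other than $2$ occurs at the element, on its path to a port, or in one of its sets.
So there are $\Omega(n)$ such nodes.
A forest has no more branch nodes than leaves.
Hence every spanning forest of $\Gamma_1$ has at least $\eta n$ nodes of degree at most $1$, for an absolute constant $\eta>0$.

\paragraph*{The host}
Choose $L>2$ with $2\Delta/(L-2)<\eta/2$, and put $q=\lceil n/(L-2)\rceil$.
Choose $N$ so that $H$ has $q$ disjoint bare paths with $L$ nodes.
Add a clique to $\Gamma_i$, such that the total number of nodes equals the number of nodes of $H$ of degree at least $2$.
Join $2q$ clique nodes, the \emph{gates}, to all of $\Gamma_i$.
Attach $\Delta$ leaves to each clique node, and add the components of $H$ with at most two nodes.

To embed $H$ in $G_0$, cut the Hamiltonian path into $q$ segments with at most $L-2$ nodes.
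Place a part of a bare path on each segment, with its two neighbors on that bare path at gates.
Put all other nodes of degree at least $2$ in the clique.

In a model of $H-A$ in $G_1$, the nodes that still have degree at least $2$ fill all but $(\Delta+1)|A|$ nodes of $\Gamma_1$ and the clique.
The model is a forest, and at most $2q\Delta$ of its edges leave $\Gamma_1$.
Therefore $\eta n\leq2q\Delta+(\Delta+1)|A|$, and $|A|=\Omega(h)$. \qed

\subsection*{Proof of Lemma~\ref{lem:flower}}

\paragraph*{The host}
By (i), we can choose $N=\Omega(h)$ of the given flowers with disjoint bodies and the same shape.
By this we mean that the skeleton neighbors of each center are numbered $1,\ldots,\delta$, that $g_j$ petals meet neighbor $j$, and that corresponding links have equal lengths.
Call the branch nodes of $H^{(w)}$ \emph{main nodes}, and let $n$ be their number.
Use Lemma~\ref{lem:cover} with $f=\delta$.

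For each set, create a node called a \emph{seat}, and join it to its $\delta$ elements by paths with the lengths of the links at a center.
For each element of color $j$, create $g_j$ further seats.
Join each of these to the element and to $\delta-1$ new nodes, by paths with the lengths of the links at the corresponding petal.
We call all these paths \emph{threads}, and their ends other than the seats \emph{hubs}.
Add hubs until there are exactly
\[
n-(g+1)N
\]
of them.
This is possible because the chosen bodies are disjoint.

Make the hubs pairwise adjacent.
Attach $\Delta$ paths of each length $2,\ldots,h$ to every ordered pair of distinct hubs, and $\Delta$ cycles of each length $3,\ldots,h+1$ to every hub.
Then hang a complete $\Delta$-ary tree of depth $w$ from every node \emph{except} the seats and the inner nodes of threads.
Finally, add the components of $H$ without main nodes.

To embed $H$ in $G_0$, place the chosen flowers along the exact cover, and the other main nodes on the remaining hubs.
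The attached paths and cycles take the rest of $H^{(w)}$ in these components.
By (i), no tree hangs from a chosen body, so the rest of $H$ fits as well.

\paragraph*{Counting occupied seats}
Fix a model of $H-A$ in $G_1$.
A main node is \emph{clean} if its distance from $A$ exceeds $w+1$.
All but $O(|A|)$ main nodes are clean.
The image of a clean node has three edges that begin non-backtracking walks of length $w+1$, so it is a seat or a hub.
Call a hub \emph{vacant} if it is not the image of a main node.
If $W$ hubs are vacant, then at least $(g+1)N+W-O(|A|)$ clean nodes lie on seats.

A \emph{region} is a component of the graph obtained from $H$ by deleting the main nodes, together with its edges to main nodes.
A region has at most two such edges.
If it has two, it contains a link of $H^{(w)}$.
Consider an edge at a clean node $y$ on a seat, and follow it along its thread.
Inner nodes of a thread have degree $2$ in $G_1$, so one of three things happens:
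\begin{itemize}
\item the edge is \emph{short}: it begins a pendant path that ends inside the thread;
\item it is \emph{direct}: it begins a link of $H$ to the main node on the hub;
\item it is \emph{indirect}: the hub is vacant and lies in the image of the region that contains the edge.
\end{itemize}

Form a multigraph on the clean nodes that lie on seats.
For each region that contains an indirect edge, add one edge.
It joins the two main nodes adjacent to the region if these are distinct nodes of the multigraph, and is a loop otherwise.
Distinct regions use distinct vacant hubs, so the multigraph has at most $W$ edges.
Choose one node from each of its components that is a tree, and call these nodes \emph{selected}.
The number of tree components is at least the number of nodes minus the number of edges.
So at least $(g+1)N-O(|A|)$ nodes are selected.

\paragraph*{Recovering flowers}
Fix $s$ with $L\leq s\leq w$, and a selected node $y$.
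Its short edges are absent from $H^{(s)}$.
Its direct edges begin links to the occupants of distinct hubs.
Its indirect edges begin links of $H^{(w)}$ to distinct unselected nodes of its own tree component.
In $H^{(s)}$ such a link may end earlier, at one of its inner nodes.
In either case, this end is not selected, and it is not a skeleton neighbor of another selected node.
Thus $y$ is plain in $H^{(s)}$, and its degree there is at most $\delta$ and independent of $s$.

By (ii), we may discard $o(h)$ selected nodes so that each remaining one has degree $\delta$, and is not a center of type $(\delta,g+1)$ at all stages $L,\ldots,w$.
A remaining node uses all its threads for direct or indirect edges.
If two remaining nodes had threads to the same vacant hub, they would be adjacent to the same region and lie in the same tree component, which is impossible.
Consequently, in the skeleton of every such $H^{(s)}$, the remaining nodes are pairwise non-adjacent.
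Moreover, their common neighbors are exactly the occupants of the hubs shared by their seats.

Let $\cC$ be the family of sets whose seats hold remaining nodes.
For an element $u$, let $m_u\leq4$ count the sets of $\cC$ that contain it, and let $d_u$ count its petal seats that hold no remaining node.
There are $gN$ petal seats, so
\begin{equation}\label{eq:budget}
|\cC|\geq N+\sum_ud_u-O(|A|)-o(h).
\end{equation}
For $S\in\cC$, take all the other remaining nodes whose seats share a hub with the seat of $S$.
By property 2 of Lemma~\ref{lem:cover}, they are the petals of a flower centered at the occupant of that seat, at every stage $L,\ldots,w$.
There are $g+\sum_{u\in S}(m_u-1-d_u)$ of them, and there cannot be more than $g$.
Hence
\begin{equation}\label{eq:capacity}
\sum_{u\in S}d_u\geq\sum_{u\in S}(m_u-1).
\end{equation}

\paragraph*{Recovering a cover}
For $S\in\cC$, put $M=\max_{u\in S}m_u$.
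By~\eqref{eq:capacity},
\[
\phi(S):=\sum_{u\in S}\frac{d_u+1/\delta}{m_u}\;\geq\;\sum_{u\in S}\Bigl(\frac{m_u-1}{M}+\frac1{\delta m_u}\Bigr).
\]
If $M=1$, the right-hand side equals $1$.
If $M\geq2$, an element with $m_u=M$ contributes $1-1/M+1/(\delta M)$, and each other element contributes at least $2/(\delta M)$.
Since $\delta\geq3$ and $M\leq4$, in this case
\[
\phi(S)\geq1+\frac{\delta-1}{\delta M}\geq\frac76 .
\]
Let $K$ be the number of sets in $\cC$ that meet another one, and let $U$ be the number of uncovered elements.
There are $\delta N$ elements, so
\[
|\cC|+\frac K6\;\leq\;\sum_{S\in\cC}\phi(S)\;\leq\;\sum_ud_u+N-\frac U\delta .
\]
Together with~\eqref{eq:budget}, this gives $K+U=O(|A|)+o(h)$.
But $\cC$ has at most $\delta K+U$ bad elements, and by Lemma~\ref{lem:cover} it has at least $\varepsilon N$.
Therefore $|A|=\Omega(h)$. \qed

\end{document}
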